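\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Analysis of the maximum spectral relative error of well-conditioned local Galerkin schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
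\maketitle

\begin{abstract}
Let $\mathcal L$ be a second order elliptic operator in divergence form, with continuous coefficients and Dirichlet conditions, on a bounded open subset of $\R^d$. Discretize it by a conforming Galerkin scheme with $N$ basis functions, whose supports have diameter at most $R\ge2$ mean mesh sizes and whose mass matrix has condition number at most $\kappa$. We ask how small the maximum relative error over all the $N$ eigenvalues can be, as $N\to\infty$.

We prove that it is at least $c/(R\sqrt\kappa\log(R\kappa))$, whatever the mesh and the shape functions. For the Laplacian in any dimension, $R$ large and $1\le\kappa\le R^{1/d}$, we construct schemes that attain this bound up to a factor $C\log^4(\sqrt\kappa\log R)$. In particular, for the Laplacian and orthonormal bases the optimal error is $1/(R\log R)$, up to a power of $\log\log R$.
\end{abstract}

\section{Introduction}

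Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of a positive elliptic operator $\mathcal L$, and let $\lambda_1^{(N)}\le\dots\le\lambda_N^{(N)}$ be those of a discretization with $N$ unknowns. The quality of the whole discrete spectrum is measured by the maximum spectral relative error
\begin{equation}\label{eq:E}
\Err:=\limsup_{N\to\infty}\Err_N,\qquad \Err_N:=\max_{k=1,\dots,N}\left|\frac{\lambda_k^{(N)}}{\lambda_k}-1\right|.
\end{equation}
It matters when all the discrete modes take part in the solution, as in structural dynamics and wave propagation \cite{HER}. Standard finite elements give the higher eigenvalues only up to a constant factor \cite{XZZ,Zhang}. In one dimension, smooth splines do much better, apart from a few outliers \cite{EFGMSS,GSERSH,SMS}.

Bianchi \cite{Bianchi} related $\Err$ to the spectral symbol of the scheme. For a Sturm--Liouville operator he used the symbol to select a grid on which $\Err$ decreases to zero as the order grows, and he concluded by asking for schemes with a good balance between this error and the computational cost.

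The cost of a Galerkin scheme is governed by two numbers. The first is the width $R$ of the supports, in units of the mean mesh size, which determines the stencil. The second is the condition number $\kappa$ of the mass matrix, which has to be inverted at every time step. Raising the degree of B-splines increases $R$ linearly and $\kappa$ exponentially, while the errors in \cite[Table 4]{Bianchi} decay roughly like $1/R$.

Here we optimize over all conforming schemes with given $R$ and $\kappa$. For the Dirichlet Laplacian on any bounded open set, $R$ large and $1\le\kappa\le R^{1/d}$, the smallest possible error satisfies
\begin{equation}\label{eq:law}
\frac{c}{R\,g}\le \Err\le C\,\frac{\log^4 g}{R\,g},\qquad g:=\sqrt\kappa\,\log R,
\end{equation}
with constants that depend only on the dimension. The lower bound, with $\log(R\kappa)$ in place of $\log R$, holds for every $\kappa$ and for continuous variable coefficients.

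The length $Rg$ has a simple meaning. The bound of Demko, Moss and Smith \cite{DMS} for the inverse of the mass matrix decays by a factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for each stencil width. Thus, for $\kappa\ge2$, $Rg$ is the order of the distance at which it falls below a fixed power of $1/R$. It is less expected that the logarithmic gain survives for $\kappa=1$, when there is no matrix to invert.

The symbol analysis of \cite{Bianchi,EFGMSS,GSERSH} treats one family of schemes at a time. The decay of exact spectral projectors is surveyed in \cite{BBR}, and a rank obstruction to their approximation in one dimension is proved in \cite{FC}. We do not know of an earlier published bound on \eqref{eq:E} in terms of $R$ and $\kappa$ alone. Our proofs use several known tools:
the bathtub argument of Li and Yau \cite{LY};
the local cosine bases of Coifman and Meyer \cite{CM,AWW};
their use on Whitney boxes to count the intermediate eigenvalues of localization operators, due to Israel and Mayeli \cite{IM} (see \cite{KL} for sharper counts);
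and the successive removal of almost full and almost empty local modes, as in Fishman and White \cite{FW}.

The material is arranged in this way.
\begin{itemize}
\item Section \ref{sec:def} defines the class of schemes and states the main result, Theorem \ref{thm:main}.
\item Section \ref{sec:lower} proves the lower bound. A determinant inequality shows that accurate eigenvalues force the trial space to be close to a spectral subspace. The symbol of the projector on the first space is Lipschitz, while that of the second develops a jump.
\item Section \ref{sec:upper} proves the upper bound. Functions of width $Rg$ are recovered from chains of functions of width $R$. This moves some interior eigenvalues, and the displacement is then spread over about $\log R$ dyadic ranges of the spectrum.
\item Appendix \ref{sec:aux} collects the facts on local cosines that we need.
\end{itemize}

\subsection{About the notations}
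We write $|\cdot|$ for the Lebesgue measure, $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $P_X$ for the $L^2$-orthogonal projector on $X$. Spans are closed and the sums $\oplus$ are orthogonal. On $L^2(\R^d)$ we put $H:=-\sum_i\partial_{x_i}^2$ and $|D|:=\sqrt H$. The positive constants $c,C$ depend only on $d$ and on the ellipticity bounds. A quantity is $O(R^{-\infty})$ if, for every $q$, it is at most $C_qR^{-q}$.

\section{Local schemes and optimal error}\label{sec:def}

Let $\Omega\subset\R^d$ be bounded, open and nonempty. Let $\mathcal L=-\operatorname{div}(A\nabla)$ with Dirichlet conditions, where $A$ is a real symmetric matrix, continuous on $\overline\Omega$, with $0<a_0\le A\le a_1$. Weyl's law \cite{BS} states that
\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k\le\lambda\}=(1+o(1))\,\frac{\lambda^{d/2}}{(2\pi)^d}\,\bigl|\{(x,\xi)\in\Omega\times\R^d:A(x)\xi\cdot\xi\le1\}\bigr|,\qquad\lambda\to\infty .
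\end{equation}

\begin{definition}[$(R,\kappa)$-scheme]
An \emph{$(R,\kappa)$-scheme} of dimension $N$ is a linearly independent family $\phi_1,\dots,\phi_N\in H^1_0(\Omega)$ such that
\[
\diam\supp\phi_i\le R\,(|\Omega|/N)^{1/d}\quad\text{for every } i,
\]
and such that the mass matrix $(\langle\phi_i,\phi_j\rangle)_{i,j}$ has spectral condition number at most $\kappa$. Its eigenvalues $\lambda_k^{(N)}\ge\lambda_k$ are the Ritz values of $\mathcal L$ on $V=\operatorname{span}\{\phi_i\}$. We denote by $\Err_N^{\rm opt}(R,\kappa)$ the infimum of $\Err_N$ over all these schemes.
\end{definition}

No mesh, polynomial structure or translation invariance is assumed.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item For every $R\ge2$ and $\kappa\ge1$,
\[
\liminf_{N\to\infty}\Err_N^{\rm opt}(R,\kappa)\ge\frac{c}{R\sqrt\kappa\,\log(R\kappa)}.
\]
\item Let $A=I$. There is $R_0=R_0(d)$ such that, for $R\ge R_0$ and $1\le\kappa\le R^{1/d}$,
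\[
\limsup_{N\to\infty}\Err_N^{\rm opt}(R,\kappa)\le C\,\frac{\log^4(\sqrt\kappa\log R)}{R\sqrt\kappa\,\log R}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
An error $\Err\le\eps\le1/10$ therefore requires $R\sqrt\kappa\ge c/(\eps\log\frac1\eps)$. For the Laplacian and small $\eps$, it is achieved with the identity as mass matrix and with $R\le C(\log\log\frac1\eps)^4/(\eps\log\frac1\eps)$.
\end{remark}

\section{Lower bound for the spectral relative error}\label{sec:lower}

\subsection{Eigenvalue errors and eigenspaces}

\begin{lemma}\label{lem:det}
Let $V\subset H_0^1(\Omega)$ have dimension $N$, let $\mu>\lambda_N^{(N)}$, and let $\Pi$ be the spectral projector of $\mathcal L$ on $[0,\mu]$. Then
\[
\tr\bigl(P_V(1-\Pi)\bigr)\le\sum_{k=1}^N\log\frac{\mu-\lambda_k}{\mu-\lambda_k^{(N)}} .
\]
\end{lemma}
\begin{proof}
Let $S:V\to\operatorname{ran}\Pi$ be the restriction of $\Pi$, and let $G=\mu-\mathcal L\ge0$ on $\operatorname{ran}\Pi$. On $V$, the form of $\mu-\mathcal L$ is positive definite and is bounded above by $S^*GS$. Hence $S$ is injective, and $S=U(S^*S)^{1/2}$ with $U$ an isometry. By Cauchy interlacing,
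\[
\prod_{k\le N}\bigl(\mu-\lambda_k^{(N)}\bigr)\le\det(S^*S)\det(U^*GU)\le\det(S^*S)\prod_{k\le N}(\mu-\lambda_k).
\]
It remains to note that $\tr(P_V(1-\Pi))=\tr(1-S^*S)\le-\log\det(S^*S)$.
\end{proof}

\subsection{The symbol of a projector}

\begin{definition}[Symbol of a projector]
For an orthogonal projector $P$ in $L^2(\Omega)$ and $0\ne\chi\in L^2(\Omega)$, put
\[
\omega_{P,\chi}(\zeta):=\|P(\chi e^{i\zeta\cdot x})\|/\|\chi\|\in[0,1],\qquad\zeta\in\R^d.
\]
\end{definition}

\begin{lemma}\label{lem:lip}
If $V$ is spanned by an $(R,\kappa)$-scheme, then $\omega_{P_V,\chi}$ is Lipschitz with constant $b\sqrt\kappa$, where $b=\frac12R(|\Omega|/N)^{1/d}$.
\end{lemma}
\begin{proof}
Fix a unit vector $e$ and let $X$ be the multiplication by $e\cdot x$. Choose $t_j$ with $|e\cdot x-t_j|\le b$ on $\supp\phi_j$. Define $\Phi(z):\mathbb C^N\to L^2(\Omega)$ by
\[
\Phi(z)y=\sum_jy_j\,e^{iz(e\cdot x-t_j)}\phi_j .
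\]
This function is entire of exponential type at most $b$. For real $z$ it is $\Phi(0)$ composed with two unitary operators, so its norm is constant. Bernstein's inequality, applied to the scalar functions $\langle\Phi(z)y,f\rangle$, gives $\|\Phi'(0)\|\le b\|\Phi(0)\|$.

Now $(1-P_V)X\Phi(0)=-i(1-P_V)\Phi'(0)$, and the extreme singular values of $\Phi(0)$ have ratio at most $\sqrt\kappa$. Therefore $\|[P_V,X]\|=\|(1-P_V)XP_V\|\le b\sqrt\kappa$. It follows that $\|[P_V,e^{itX}]\|\le b\sqrt\kappa|t|$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $0<\eps\le1/10$ and suppose that $\Err_N\le\eps$ for a sequence of $(R,\kappa)$-schemes with $N\to\infty$. Put $P=P_V$ and $\mu=(1+2\eps)\lambda_N$, and let $\Pi$ be as in Lemma \ref{lem:det}. Since $\mu-\lambda_k^{(N)}\ge\eps\lambda_N+\lambda_N-\lambda_k$, that lemma and \eqref{eq:weyl} give
\[
\frac{\tr(P(1-\Pi))}N\le\frac1N\sum_{k\le N}\frac{\eps}{\eps+1-\lambda_k/\lambda_N}\longrightarrow\int_0^1\frac{\eps\,dx}{\eps+1-x^{2/d}}\le C\eps\log\frac1\eps .
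\]
Moreover $\rank\Pi\le(1+C\eps)N$ for large $N$. Thus
\begin{equation}\label{eq:HS}
\|P-\Pi\|_{\rm HS}^2=\rank\Pi-N+2\tr(P(1-\Pi))\le CN\eps\log\frac1\eps .
\end{equation}

Fix a small $\theta>0$. Choose finitely many smooth real $\chi_j$ with $\sum\chi_j^2=1$ on $\overline\Omega$, and constant matrices with $A_j\le A\le(1+\theta)A_j$ on $\Omega\cap\supp\chi_j$. Put
\[
w_j=\int_\Omega\chi_j^2,\qquad B_j=\{\xi:A_j\xi\cdot\xi\le1\},\qquad p_j(\xi)=\omega_{P,\chi_j}(\sqrt\mu\,\xi),\qquad q_j(\xi)=\omega_{\Pi,\chi_j}(\sqrt\mu\,\xi),
\]
discarding the indices with $w_j=0$. By Plancherel's theorem and \eqref{eq:HS},
\begin{equation}\label{eq:pq}
\sum_jw_j\|p_j-q_j\|^2\le(2\pi)^d\mu^{-d/2}\|P-\Pi\|_{\rm HS}^2\le C|\Omega|\,\eps\log\frac1\eps .
\end{equation}

Next we compare $q_j$ with $\one_{B_j}$. Since $\sum\chi_j\nabla\chi_j=0$, a real normalized eigenfunction $u_k$ satisfies $\sum_j\int A_j\nabla(\chi_ju_k)\cdot\nabla(\chi_ju_k)\le\lambda_k+C'$, with $C'$ independent of $k$. By Plancherel's theorem and \eqref{eq:weyl},
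\begin{align*}
\sum_jw_j\int(1-A_j\xi\cdot\xi)\,q_j^2\,d\xi&\ge\frac{(2\pi)^d}{\mu^{1+d/2}}\sum_{\lambda_k\le\mu}(\mu-\lambda_k-C')\\
&\ge\sum_jw_j\int_{B_j}(1-A_j\xi\cdot\xi)\,d\xi-C\theta|\Omega|
\end{align*}
for large $N$. As $0\le q_j\le1$, this says that $\sum_jw_j\int|1-A_j\xi\cdot\xi|\,|q_j^2-\one_{B_j}|\le C\theta|\Omega|$. Treating separately the set $|1-A_j\xi\cdot\xi|\le\sqrt\theta$, we get
\begin{equation}\label{eq:qB}
\sum_jw_j\|q_j-\one_{B_j}\|^2\le C\sqrt\theta\,|\Omega| .
\end{equation}

By Lemma \ref{lem:lip}, $p_j$ is Lipschitz with constant $C\Lambda$, where $\Lambda=R\sqrt\kappa$. Take $s=c/\Lambda$ with $c$ small. For $\xi\in\partial B_j$ and $1-s<r\le1$ we have $|p_j(r\xi)-1|+|p_j((r+s)\xi)|\ge1/2$. Integrating, $\|p_j-\one_{B_j}\|^2\ge c/\Lambda$. We combine this with \eqref{eq:pq} and \eqref{eq:qB}, and let $\theta\to0$:
\[
\eps\log(1/\eps)\ge c/\Lambda .
\]
In particular $\eps\ge c/\Lambda^2$, so $\log(1/\eps)\le C\log\Lambda$ and $\eps\ge c/(\Lambda\log\Lambda)$.
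\end{proof}

\section{Nearly optimal schemes for the Dirichlet Laplacian}\label{sec:upper}

We work in $\Omega_h=h^{-1}\Omega$ and approximate the eigenvalues up to $1$, using supports of diameter at most $CR$. Throughout, $R$ is large in terms of $d$, and $h\to0$ with $R$ fixed. It is enough to consider $\kappa=1$ and $9\le\kappa\le R^{1/d}$, because the first case covers $1\le\kappa\le9$. Put
\begin{gather*}
g=\sqrt\kappa\log R,\qquad\eps=\frac{\log^4g}{Rg},\qquad\delta=g^{-d-4},\qquad m=C_0\log^2g,\\
\eta=\frac{\log^{d+3}R}R,\qquad\gamma=\frac{R^{-1/4}}{\sqrt\kappa},\qquad\ell=2^JR\quad\text{with}\quad\frac g{200}<2^J\le\frac g{100}.
\end{gather*}
The constant $C_0=C_0(d)$ is fixed in Proposition \ref{prop:tree}. We will use that
\begin{equation}\label{eq:par}
m/\ell\le C\eps,\qquad\eta\delta\le\eps,\qquad R^{-2}\le\eps,\qquad\eta^2/\eps\le R^{-2/5},\qquad m/R\ll\eta\ll\gamma .
\end{equation}

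A \emph{cube of level $j$} is a cube of the grid $2^jR\,\mathbb Z^d$, $0\le j\le J$. Cubes of level $0$ are called \emph{blocks}, and cubes of level $J$ are called \emph{top cubes}. Let $\{\psi_{B,k}\}$ be the orthonormal basis of local cosines on the blocks, described in Appendix \ref{sec:aux}. The cosine $\psi_{B,k}$ is supported near $B$ and has frequency $\xi_k$. For a cube $Q$, let $\Hs_Q$ be the span of the cosines of the blocks contained in $Q$.

\subsection{Hierarchical splitting of the frequencies}

Split $\Hs_B=Y_B\oplus\As_B\oplus Y_B'$, according to whether $|\xi_k|-1$ lies below, in, or above $[-m/R,m/R]$. Put $Y=\bigoplus Y_B$ and $Y'=\bigoplus Y_B'$. The functions in $\As_B$ are too short to lie on one side of the sphere $|\xi|=1$. We sort them by passing to larger cubes.

\begin{proposition}\label{prop:tree}
For every cube $Q$ of level $j\ge1$, with children $Q'$, there is a decomposition
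\[
\bigoplus_{Q'}\As_{Q'}=Z_Q\oplus\As_Q\oplus O_Q,
\]
the same up to translation for all the cubes of that level, such that
\begin{equation}\label{eq:dim}
\dim\As_Q\le Cm(j+1)(2^jR)^{d-1},\qquad0\le j\le J.
\end{equation}
Put $Z=\bigoplus Z_Q$, $O=\bigoplus O_Q$ and $L=\bigoplus_{Q\ \rm top}\As_Q$. Then $L^2(\R^d)=Y\oplus Z\oplus L\oplus O\oplus Y'$ and
\begin{equation}\label{eq:leak}
\bigl\|\one_{\{|D|>1+m/\ell\}}P_{Y\oplus Z}\bigr\|\le\delta,\qquad\bigl\|\one_{\{|D|\le1-m/\ell\}}P_{O\oplus Y'}\bigr\|\le\delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $E=\one_{\{|D|\le1\}}$. We say that a decomposition $\Hs=I\oplus\mathcal B\oplus X$ has \emph{leak} $\alpha$ if $\|(1-E)P_I\|\le\alpha$ and $\|EP_X\|\le\alpha$. In that case
\begin{equation}\label{eq:off}
\|(1-E)P_\Hs E-(1-E)P_{\mathcal B}E\|\le2\alpha .
\end{equation}
An orthogonal sum of $q$ such decompositions has leak $\sqrt q\,\alpha$. By Lemma \ref{lem:loc}, the decomposition of $\Hs_B$ has leak $\alpha_0=Ce^{-c\sqrt m}$.

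Let $Q$ have level $j\ge1$. The space $\Hs_Q$ has a second orthonormal basis, made of the local cosines of $(2j)^d$ Whitney boxes. On a box with sides $r_i$ and shortest side $r$, split these cosines according to whether $|\xi_k|-1$ lies below, in, or above $[-m/r,m/r]$. By comparison of volumes, the middle class has at most $C(m/r)\prod r_i$ elements. The same count gives \eqref{eq:dim} for $j=0$. We bound $1/r$ by $\sum1/r_i$ and sum over the boxes. By Lemma \ref{lem:loc}, we obtain a decomposition of $\Hs_Q$ with leak $a'=(2j)^{d/2}\alpha_0$, whose middle space has dimension
\[
n_j\le Cmj(2^jR)^{d-1}.
\]

Suppose by induction that each child has a decomposition $\Hs_{Q'}=I_{Q'}\oplus\As_{Q'}\oplus X_{Q'}$ with leak $\alpha_{j-1}$. Their sum has leak $a=2^{d/2}\alpha_{j-1}$ and middle space $\mathcal B=\bigoplus\As_{Q'}$. Applying \eqref{eq:off} twice, we see that $(1-E)P_{\mathcal B}E$ is within $2(a+a')$ of an operator of rank at most $n_j$. Its nonzero singular values are the nonzero numbers $\sqrt{\nu(1-\nu)}$, where $\nu$ runs over the eigenvalues of $P_{\mathcal B}E|_{\mathcal B}$.

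Let $\As_Q$ be spanned by the eigenvectors with $\sqrt{\nu(1-\nu)}>2(a+a')$. There are at most $n_j$ of them, which proves \eqref{eq:dim}. Assign the other eigenvectors to $Z_Q$ if $\nu\ge1/2$, and to $O_Q$ otherwise. With $I_Q=Z_Q\oplus\bigoplus I_{Q'}$ and $X_Q=O_Q\oplus\bigoplus X_{Q'}$, the new leak is $\alpha_j\le a+3(a+a')$. Hence $\alpha_j\le(7\cdot2^{d/2})^j\alpha_0\le g^C\alpha_0$.

It remains to sum over the top cubes. Take a probability density $\varrho$ with $\varrho(\xi)\le Ce^{-c\sqrt{|\xi|}}$ and with Fourier transform supported in the unit ball. For example, $\varrho$ can be the squared modulus of the Fourier transform of a Gevrey bump. Put
\[
\varphi=\one_{\{|\xi|>1+m/(2\ell)\}}*\ell^d\varrho(\ell\,\cdot).
\]
Then $\frac12\one_{\{|\xi|>1+m/\ell\}}\le\varphi\le\one_{\{|\xi|>1\}}+Ce^{-c\sqrt m}$. The Fourier multiplier $\varphi(D)$ is nonnegative, and its kernel is supported in $|x|\le\ell$. So, for $u=\sum u_Q$ with $u_Q\in I_Q$ and $Q$ top,
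\[
\langle\varphi(D)u,u\rangle\le C\sum_Q\langle\varphi(D)u_Q,u_Q\rangle\le C\bigl(\alpha_J^2+e^{-c\sqrt m}\bigr)\|u\|^2 .
\]
For $C_0$ large this is the first bound in \eqref{eq:leak}. The second follows in the same way, starting from $\one_{\{|\xi|<1-m/(2\ell)\}}$.
\end{proof}

\subsection{A local and well-conditioned basis}

The space $Y\oplus Z$ has the right frequencies, but the functions in $Z_Q$ are as wide as $Q$. We recover them from short functions, with the help of some cosines of $Y$.

Let $\Ss$ be the span of the cosines with $\bigl||\xi_k|-1\bigr|\le\eta$. A \emph{depth} is a number $T\in5\gamma\mathbb Z\cap[R^{-1/8},1/2]$. For a top cube $Q$, let $\Ds_{Q,T}\subset Y$ be the span of the cosines in $\Hs_Q$ with $\bigl||\xi_k|^2-(1-T)\bigr|\le\gamma$.

\begin{proposition}\label{prop:basis}
There is a subspace $\widetilde Z\subset\Ss$, orthogonal to $Y$ and equal to the sum of its parts in the top cubes, with $\|P_{\widetilde Z}-P_Z\|\le C\delta$ and with the following property. Put $V^0=Y\oplus\widetilde Z$. For every top cube $Q$ and every depth $T$ there is an operator
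\[
K_Q:\Ds_{Q,T}\to\Ss\cap\Hs_Q\cap(V^0)^\perp,
\]
extended by zero on $\Ds_{Q,T}^\perp$, such that:
\begin{enumerate}[(i)]
\item The space $(1+K_Q)(V^0\cap\Hs_Q)$ has a basis whose Gram matrix has spectrum in $[1,\kappa]$. Each basis function involves a set of blocks of diameter at most $CR$. The basis contains multiples of all the cosines in $\Hs_Q$ with $|\xi_k|\le1/2$.
\item The singular values of $K_Q$ do not depend on $Q$ or $T$. With $w=\ell^dR^{-1}\log^4g$,
\begin{equation}\label{eq:K}
\|K_Q\|^2\le R^{1/8},\qquad\rank K_Q\le Cw,\qquad\log\det(1+K_Q^*K_Q)\le\frac{Cw}{\sqrt\kappa}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: copies of the spaces $\As_{Q'}$.} For $0\le j<J$ and $2^j\le i<2^{j+1}$, let $\As^i$ be the sum of the $\As_{Q'}$ over the cubes $Q'\subset Q$ of level $j$. Put $\As^{2^J}=\{0\}$. Then
\[
\As^i=Z^i\oplus\As^{i+1}\oplus O^i,\qquad1\le i<2^J .
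\]
Here $Z^i=O^i=\{0\}$ unless $i=2^j-1$, in which case they are the sums of the $Z_{Q'}$ and of the $O_{Q'}$ of level $j$. For $j=J$ we also include $\As_Q$ in $O^i$. By \eqref{eq:dim},
\begin{equation}\label{eq:total}
\dim\As^1\le Cm\ell^d/R,\qquad\sum_i\dim\As^i\le CmJ^2\ell^d/R\le Cw .
\end{equation}

For $Q'$ of level $j<J$, divide the segment from its centre to the centre of its parent into $2^j$ equal steps, each of length $\sqrt dR/2$. Let $B(Q',i)\subset Q'$, $2^j\le i<2^{j+1}$, be blocks containing the successive starting points of these steps. Choose isometries
\[
S_i:\As^i\to\Ds_{Q,T}\quad\text{with mutually orthogonal ranges,}\qquad S_i\As_{Q'}\subset\Hs_{B(Q',i)},
\]
such that each $S_i\As_{Q'}$ is spanned by cosines. There is enough room. Each block is used at most three times per level, so it must supply at most $Cg^{d-1}R^{d-1}\log^4g$ cosines. It has at least $c\gamma R^d$ cosines in $\Ds_{Q,T}$, and this is larger because $\kappa^{d/2}\le R^{1/2}$.

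When $\kappa=1$ we choose a second family $S_i'$ with the same properties, using instead the cosines with $m/R<|\xi_k|-1\le\eta$. Each block has at least $c\eta R^d$ of them, which is enough since now $g=\log R$. We take this family independent of $T$, and the same in all the top cubes.

\emph{Step 2: the basis.} If $\kappa\ge9$, put $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)\le1+3/\sqrt\kappa$ and take the functions
\begin{equation}\label{eq:b1}
\sqrt{\rho^2-1}\,e+S_1e\quad(e\in\As^1),\qquad S_{i+1}e-\rho S_ie\quad(e\in\As^{i+1}),\qquad-\rho S_ie\quad(e\in Z^i).
\end{equation}
If $\kappa=1$, put $\tau=\delta/g$, $\tau'=\sqrt{1-\tau^2}$, $S_i^\pm=(S_i\pm S_i')/\sqrt2$, and take
\begin{equation}\label{eq:b2}
\tau'e-\tau S_1^-e\quad(e\in\As^1),\qquad\tfrac1{\sqrt2}(S_i^+e-S_{i+1}^-e)\quad(e\in\As^{i+1}),\qquad S_i^+e\quad(e\in Z^i).
\end{equation}
In each family, and for each $i\ge1$, $e$ runs through an orthonormal basis of the indicated space. We add the cosines of $Y\cap\Hs_Q$ not used by the $S_i$, multiplied by $\rho$ in the first case.

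Choose each $e$ inside a single $\As_{Q'}$ or $Z_{Q'}$ of the appropriate level. Then each function involves one block, or two consecutive blocks of a segment, or blocks near the centre of $Q'$, where the segments of its children end. This gives the bound on the supports.

Another choice of orthonormal bases changes neither the span nor the spectrum of the Gram matrix. To compute these we may therefore use a single basis adapted to $\As^1=\bigoplus_n(Z^n\oplus O^n)$. The functions then split into mutually orthogonal \emph{chains}, one for each basis vector $e\in Z^n$ or $e\in O^n$. We write $d_i=S_ie$ and $o_i=S_i'e$ for $1\le i\le n$. The lengths $n$ of the chains are at most $g/100$, and their sum is $\sum_i\dim\As^i\le Cw$. This sum also bounds the rank of the operator $K_Q$ defined below.

\emph{Step 3: the case $\kappa\ge9$.} The Gram matrix of a chain is tridiagonal. Its off-diagonal entries are $-\rho$. Its diagonal entries are $1+\rho^2$, except that the first one, and the last one if $e\in Z^n$, are $\rho^2$. By Gershgorin's theorem its spectrum lies in $[(\rho-1)^2,(\rho+1)^2]$. Dividing the whole basis by $\rho-1$ moves the spectrum into $[1,\kappa]$.

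If $e\in Z^n$, the chain spans $e,d_1,\dots,d_n$, and we put $K_Qd_i=0$. If $e\in O^n$, it spans the hyperplane orthogonal to $e-\sqrt{\rho^2-1}\sum_i\rho^{i-1}d_i$. This hyperplane is the graph of
\[
K_Qd_i=\sqrt{\rho^2-1}\,\rho^{i-1}e,
\]
and on this chain $\det(1+K_Q^*K_Q)=\rho^{2n}\le e^{6n/\sqrt\kappa}\le R^{1/8}$. So \eqref{eq:K} holds, and we take $\widetilde Z=Z$.

\emph{Step 4: the case $\kappa=1$.} The functions \eqref{eq:b2} are orthonormal. In $\operatorname{span}\{e,d_i,o_i\}$, the orthogonal complement of the chain has the orthonormal basis
\[
\tau e+\tau'S_1^-e,\qquad\tfrac1{\sqrt2}(S_i^+e+S_{i+1}^-e)\quad(1\le i<n),\qquad S_n^+e\quad(\text{only if }e\in O^n).
\]
The projections of these vectors on $\operatorname{span}\{e,o_i\}$ are
\[
\tau e-\tfrac{\tau'}{\sqrt2}o_1,\qquad\tfrac12(o_i-o_{i+1})\quad(1\le i<n),\qquad\tfrac1{\sqrt2}o_n\quad(\text{only if }e\in O^n).
\]
A triangular minor shows that their Gram determinant $\Gamma$ is at least $\tau^24^{-n}$. Let $W$ be their span. The complement of the chain is then of the form $\{x-K_Q^*x:x\in W\}$, where $K_Q:\operatorname{span}\{d_i\}\to W$ satisfies
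\[
\det(1+K_Q^*K_Q)=1/\Gamma\le4^n\tau^{-2}\le R^{1/8}.
\]
So the chain spans the graph of $K_Q$ together with $\operatorname{span}\{e,o_i\}\ominus W$. The latter space is zero if $e\in O^n$. If $e\in Z^n$, it is spanned by $\tilde e=e+\sqrt2(\tau/\tau')\sum_io_i$. Let $\widetilde Z$ be the span of all these $\tilde e$. Then $\|P_{\widetilde Z}-P_Z\|\le2\tau\sqrt g\le C\delta$. Finally, by \eqref{eq:total}, the logarithms of the determinants add up to at most $Cw+C\log g\cdot\dim\As^1\le Cw$.
\end{proof}

\subsection{Eigenvalue distribution}

Let $\mathfrak Q$ be the set of the top cubes $Q$ whose cosines are all supported in $\Omega_h$. The sum of $\gamma/T$ over the depths is of order $\log R$. For small $h$ we can therefore give each $Q\in\mathfrak Q$ a depth $T_Q$ in such a way that
\begin{equation}\label{eq:mix}
\#\{Q\in\mathfrak Q:T_Q=T\}\le\frac{C\gamma}{T\log R}\,\#\mathfrak Q\qquad\text{for every depth }T .
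\end{equation}
Define
\[
K=\bigoplus_{Q\in\mathfrak Q}K_Q,\qquad V_h^0=\bigoplus_{Q\in\mathfrak Q}V^0\cap\Hs_Q,\qquad V_h=(1+K)V_h^0\subset H_0^1(\Omega_h).
\]
Let $V_h^{\rm low}\subset V_h$ be spanned by the cosines of these cubes with $|\xi_k|\le1/2$. Put $N_h=(2\pi)^{-d}|\Omega_h|\,|\{|\xi|\le1\}|$.

\begin{proposition}\label{prop:eig}
For $h$ small enough:
\begin{enumerate}[(i)]
\item all the Ritz values of $H$ on $V_h$ are at most $1+C\eps$;
\item for $R^{-7}\le\lambda\le1$, at least $(1-C\eps)N_h\lambda^{d/2}$ of them are at most $\lambda$. For $\lambda\le1/100$ this holds already on $V_h^{\rm low}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: two inequalities.} Put $t_0=R^{-1/3}$. Let $u\in V_h^0$ and $v=u+Ku$. Then $Ku\perp u$. Since $Ku\in\Ss$, Lemma \ref{lem:loc} gives $\|(H-1)Ku\|\le C\eta\|Ku\|$. By Young's inequality and \eqref{eq:par}, for every $t\ge0$,
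\begin{equation}\label{eq:form}
\langle(H-1+t)v,v\rangle\le\langle(H-1+t)u,u\rangle+\eps\|u\|^2+(t+t_0)\|Ku\|^2 .
\end{equation}
The projectors $F_T=\one_{\{|H-1+T|\le2\gamma\}}$ are mutually orthogonal. By Lemma \ref{lem:loc} and duality, for every $f\in L^2(\R^d)$,
\begin{equation}\label{eq:FT}
\sum_{Q:\,T_Q=T}\|P_{\Ds_{Q,T}}f\|^2\le\|F_Tf\|^2+O(R^{-\infty})\|f\|^2 .
\end{equation}
There are at most $R$ depths, so these errors can be summed over $T$.

\emph{Step 2: the largest Ritz value.} We split the frequencies above $1$ at $1+m/\ell$ and at $1+2\eta$. On the middle range we use \eqref{eq:leak} and $\|P_{\widetilde Z}-P_Z\|\le C\delta$, and on the last range Lemma \ref{lem:loc}. This gives
\[
\langle(H-1)_+u,u\rangle\le C\bigl(m/\ell+\eta\delta^2+O(R^{-\infty})\bigr)\|u\|^2\le C\eps\|u\|^2 .
\]
On the range of $F_T$ we have $1-H\ge\frac12R^{-1/8}\ge t_0\|K\|^2$. Hence, by \eqref{eq:FT},
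\[
t_0\|Ku\|^2\le\langle(1-H)_+u,u\rangle+O(R^{-\infty})\|u\|^2 .
\]
Now \eqref{eq:form} with $t=0$ proves (i).

\emph{Step 3: trial functions.} Fix $R^{-8}\le\lambda\le(1-m/\ell)^2$ and an open set $\Omega'\Subset\Omega$ with $|\Omega'|>(1-\eps)|\Omega|$. By Landau's theorem (Appendix \ref{sec:aux}), for small $h$ there is a space $\mathcal F\subset\operatorname{ran}\one_{\{H\le\lambda\}}$ such that
\[
\dim\mathcal F\ge(1-\eps)N_h\lambda^{d/2},\qquad\|f\|_{L^2(\R^d\setminus h^{-1}\Omega')}\le R^{-20}\|f\|\quad\text{for }f\in\mathcal F .
\]
In particular, the component of $f$ in the top cubes outside $\mathfrak Q$ has norm at most $R^{-20}\|f\|$.

If $\lambda\le1/100$, then by \eqref{eq:tail} the projection of $f$ on $V_h^{\rm low}$ differs from $f$ by at most $CR^{-20}\|f\|$ in $H^2$. Its Rayleigh quotient is therefore at most $(1+\eps)\lambda$.

Let now $\lambda=1-t\ge1/100$. Call a singular value $\sigma>0$ of $K_Q$ \emph{bad} if
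\begin{equation}\label{eq:bad}
t-2\gamma\le T_Q<t+2\gamma+(t+t_0)\sigma^2 .
\end{equation}
Let $\mathcal F'$ consist of the $f\in\mathcal F$ which, for every $Q\in\mathfrak Q$, are orthogonal to $\As_Q$ and to the right singular vectors of $K_Q$ with bad singular values. Take $f\in\mathcal F'$ with $\|f\|=1$, and put $u=P_{V_h^0}f$ and $v=u+Ku$. Note that $Ku=Kf$.

If $T<t-2\gamma$, then $F_Tf=0$. If $T_Q\ge t-2\gamma$, then by the definition of $\mathcal F'$,
\[
(t+t_0)\|K_Qf\|^2\le(T_Q-t-2\gamma)_+\|P_{\Ds_{Q,T_Q}}f\|^2 .
\]
On the range of $F_T$ we have $\lambda-H\ge T-t-2\gamma$. So \eqref{eq:FT} yields
\begin{equation}\label{eq:absorb}
(t+t_0)\|Ku\|^2\le\langle(\lambda-H)f,f\rangle+O(R^{-\infty}).
\end{equation}

We next estimate $f-u=r_1+r_2+r_3$. Here $r_1$ is the component of $f-P_{V^0}f$ in $\Ss$, $r_2$ is the component of $f$ along the cosines with $|\xi_k|>1+\eta$, and $r_3=P_{V^0}f-u$.
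\begin{itemize}
\item By \eqref{eq:tail} and Lemma \ref{lem:loc}, $\|r_2\|_{H^2}+\|r_3\|_{H^2}\le CR^{-20}$.
\item By \eqref{eq:leak} and $\|P_Lf\|\le R^{-20}\le\delta$, we have $\|r_1\|\le C\delta$.
\item If $t>5\eta$, then $\|r_1\|\le\|P_\Ss f\|=O(R^{-\infty})$ by \eqref{eq:tail}.
\end{itemize}
Since $\|(H-\lambda)r_1\|\le(C\eta+t)\|r_1\|$, in all cases $\|(H-\lambda)(f-u)\|\le C\eps$. Also $\|v\|\ge\|u\|\ge1/2$. Together with \eqref{eq:form} and \eqref{eq:absorb}, this gives
\[
\langle(H-\lambda)v,v\rangle\le C\eps\|v\|^2 .
\]
The map $f\mapsto v$ is linear and injective. Thus at least $\dim\mathcal F'$ Ritz values are at most $\lambda+C\eps$.

\emph{Step 4: the number of constraints.} By \eqref{eq:dim}, the spaces $\As_Q$ impose at most $CmJ\ell^{d-1}\le C\eps\ell^d$ conditions for each top cube.

If $t\le t_0$ there is no bad singular value, because the right-hand side of \eqref{eq:bad} is less than $R^{-1/8}$. If $t>t_0$, then \eqref{eq:bad} forces $T_Q\in[t-2\gamma,\,t(1+2\sigma^2)+2\gamma]$. For a given $\sigma$, by \eqref{eq:mix}, the fraction of the cubes where this happens is at most
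\[
\frac C{\log R}\Bigl(\log(1+\sigma^2)+\gamma R^{1/8}\Bigr).
\]
We sum over the nonzero singular values, using \eqref{eq:K} and $\gamma R^{1/8}\le\kappa^{-1/2}$. The average number of bad singular values per top cube is at most
\[
\frac{Cw}{\sqrt\kappa\log R}=C\eps\ell^d .
\]
Hence $\dim\mathcal F'\ge\dim\mathcal F-C\eps N_h\ge(1-C\eps)N_h\lambda^{d/2}$.

We apply Steps 3 and 4 to the finitely many admissible values $\lambda=(1+\eps)^{-q}$, $q\in\mathbb N$. Then (ii) follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Given a large $N$, choose $h$ with $(1-C\eps)N_h=N$, where $C$ is the constant of Proposition \ref{prop:eig}(ii). Then $\dim V_h\ge N$. By Proposition \ref{prop:eig}(i), the min-max principle and \eqref{eq:weyl}, also $\dim V_h\le(1+C\eps)N$.

Delete $\dim V_h-N$ basis functions outside $V_h^{\rm low}$. This is possible because $\dim V_h^{\rm low}\le(2^{-d}+C/R)N_h<N$. Then apply to the remaining functions the unitary operator $U$ of Lemma \ref{lem:low}. It preserves the Gram matrix and every $\Hs_B$, and it changes Rayleigh quotients on $V_h$ by $O(R^{-\infty})$. The resulting $N$-dimensional space contains $UV_h^{\rm low}$. By interlacing, its Ritz values $h^2\lambda_k^{(N)}$ still satisfy the bounds of Proposition \ref{prop:eig}, with a larger $C$.

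Suppose that $h^2\lambda_k\ge R^{-7}$. By \eqref{eq:weyl}, $k=(1+o(1))N_h(h^2\lambda_k)^{d/2}$, uniformly in $k$. Let $\lambda=(1+C_1\eps)h^2\lambda_k$, with $C_1$ large. If $\lambda\le1$ we use part (ii) of the proposition, and otherwise part (i). In both cases $\lambda_k^{(N)}\le(1+C\eps)\lambda_k$.

Suppose that $h^2\lambda_k<R^{-7}$. There is an open $\Omega''\Subset\Omega$, independent of $h$, with $\lambda_q(\Omega'')\le(1+\eps)\lambda_q(\Omega)$ for all $q$. Indeed, by \eqref{eq:weyl} a subset of almost full measure works for all but finitely many $q$, and we enlarge it using the density of $C_c^\infty(\Omega)$ in $H_0^1(\Omega)$. Apply Lemma \ref{lem:low} to the span of the first $k$ eigenfunctions of $h^{-1}\Omega''$. For small $h$ the functions $f_1$ lie in $UV_h^{\rm low}$, and $\|f_1-f_0\|\le4R^{-5/2}\|f_0\|$. The min-max principle gives again $\lambda_k^{(N)}\le(1+C\eps)\lambda_k$.

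Back in $\Omega$, the supports have diameter at most $CRh\le C_2R(|\Omega|/N)^{1/d}$. We run the construction with $R/C_2$ and $\min\{\kappa,(R/C_2)^{1/d}\}$ in place of $R$ and $\kappa$. This changes only the constant in the theorem.
\end{proof}

\section{Conclusions}

For conforming Galerkin schemes, the accuracy of the whole spectrum is limited by the single quantity $R\sqrt\kappa$. For the Dirichlet Laplacian, with $R$ large and $\kappa\le R^{1/d}$, the limit is attained up to the factor $C\log^4g$ in \eqref{eq:law}. In this range, multiplying the condition number by $q^2$ is worth about as much as multiplying the width by $q$.

We have not determined the correct power of $\log g$. We do not claim that the lower bound is sharp for $\kappa>R^{1/d}$ or for variable coefficients. The construction is asymptotic and $R_0$ is large, so the design of good schemes of moderate width is a separate problem.

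\appendix
\section{Auxiliary results}\label{sec:aux}

\emph{Landau's theorem} \cite{Landau}. Let $\Omega',\Sigma\subset\R^d$ be bounded measurable sets and let $0<\theta<1$. As $h\to0$, the operator $\one_\Sigma(D)\one_{h^{-1}\Omega'}\one_\Sigma(D)$ has $(2\pi h)^{-d}(|\Omega'||\Sigma|+o(1))$ eigenvalues larger than $1-\theta$.

\medskip
\emph{Local cosine bases} \cite{CM,AWW}. Fix $\beta\ge0$ with $\beta(x)=0$ for $x\le-1$, $\beta(x)^2+\beta(-x)^2=1$ and $|\beta^{(q)}|\le C^{q+1}q!^2$. For an interval $I=[a,a']$ and overlaps $s,s'>0$ with $s+s'\le|I|$, put
\[
\psi_{I,k}(x)=\sqrt{\frac2{|I|}}\;\beta\Bigl(\frac{x-a}s\Bigr)\beta\Bigl(\frac{a'-x}{s'}\Bigr)\cos\bigl(\xi_k(x-a)\bigr),\qquad\xi_k=\frac{\pi(k+\frac12)}{|I|},\quad k\ge0 .
\]
These functions are orthonormal. If two adjacent intervals have the same overlap at their common endpoint, their spans are orthogonal and add up to the span associated with the union. The intervals $[iR,(i+1)R]$ with overlaps $R/2$ give an orthonormal basis of $L^2(\R)$. Its tensor products are the cosines $\psi_{B,k}$ of the blocks, with vector frequencies $\xi_k$.

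For $j\ge1$, divide $[0,2^jR]$ at the points at distance $R,2R,\dots,2^{j-1}R$ from either end. Keep the overlap $R/2$ at the two ends, and use half the shorter adjacent length at the other points. The products of these $2j$ intervals are the \emph{Whitney boxes} of a cube $Q$ of level $j$. By the property above, their cosines form an orthonormal basis of $\Hs_Q$.

\begin{lemma}\label{lem:loc}
Let $u=\sum c_{B,k}\psi_{B,k}$, where either $B$ is a single Whitney box with shortest side $r$, or $B$ runs over all the blocks and $r=R$. For every Borel function $W\ge0$,
\[
\langle W(|D|)u,u\rangle\le C\sum_{B,k}|c_{B,k}|^2\,\sup_{s\ge0}\,W(s)\exp\Bigl(-c\sqrt{r\,\bigl|s-|\xi_k|\bigr|}\Bigr).
\]
\end{lemma}
\begin{proof}
Fix one box $B$, with sides $r_i$. Every overlap is at least a quarter of the corresponding side. The bounds on $\beta$ therefore give $|\hat\psi_{B,k}|\le C|B|^{1/2}e_k^2$, where
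\[
e_k(\xi)=\exp\Bigl(-c\sum_i\sqrt{r_i\bigl||\xi_i|-\xi_{k,i}\bigr|}\Bigr)\le\exp\Bigl(-c\sqrt{r\bigl||\xi|-|\xi_k|\bigr|}\Bigr).
\]
We have $\hat u=\sum_km_k\hat\psi_{B,k}$, where $m_k$ is constant or $2\pi/R$-periodic in each variable, with mean square $\sum_B|c_{B,k}|^2$. Since $\sum_ke_k^2\le C$, the Cauchy--Schwarz inequality gives $|\hat u|^2\le C|B|\sum_ke_k^2|m_k|^2$. We bound $We_k$ by the supremum in the statement, and use $|B|\int e_k|m_k|^2\le C\sum_B|c_{B,k}|^2$.
\end{proof}

Let $\hat f$ be supported in $|\xi|\le s\le1$. By duality, the component of $f$ along the cosines with $q\eta\le|\xi_k|-s<(q+1)\eta$ has norm at most $Ce^{-c\sqrt{qR\eta}}\|f\|$. By the lemma, its $H^2$ norm is at most $C(1+q)^2$ times larger. Since $R\eta\ge\log^4R$, summing over $q\ge1$ gives
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{(B,k)\in\mathcal I}\langle f,\psi_{B,k}\rangle\psi_{B,k}\Bigr\|_{H^2}=O(R^{-\infty})\|f\|\qquad\text{for every }\mathcal I\subset\{(B,k):|\xi_k|\ge s+\eta\}.
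\end{equation}

The lowest modes require that constants be reproduced exactly. A small rotation achieves this.

\begin{lemma}\label{lem:low}
There is a unitary operator $U$ which preserves every $\Hs_B$, satisfies $\|(U-1)f\|_{H^1}=O(R^{-\infty})\|f\|$, and has the following property. For every $f_0\in H^1(\R^d)$ there is $f_1$, linear in $f_0$, such that
\[
\|\nabla f_1\|\le(1+R^{-2})\|\nabla f_0\|,\qquad\|f_1-f_0\|\le2R\|\nabla f_0\|,
\]
and $f_1$ is spanned by the $U\psi_{B,k}$ with $|\xi_k|\le1/2$ and $B$ within distance $CR$ of $\supp f_0$.
\end{lemma}
\begin{proof}
Let $\chi_B=\sum_k(\int\psi_{B,k})\psi_{B,k}$ be the component of the constant $1$ in $\Hs_B$. It is nonzero, since $\sum_B\chi_B=1$, and $\|\chi_B\|=cR^{d/2}$ by scaling. Let $\chi_B^0$ be its part with $|\xi_k|\le1/2$. The bound on $\hat\psi_{B,k}(0)$ gives $\|\chi_B-\chi_B^0\|_{H^1}=O(R^{-\infty})$. On $\Hs_B$, let $U$ be the plane rotation that takes $\chi_B^0/\|\chi_B^0\|$ to $\chi_B/\|\chi_B\|$. The estimate on $U-1$ follows, because the supports have bounded overlap.

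Let $f$ be the convolution of $f_0$ with a standard mollifier of radius $R$. Let $f_1$ be the projection of $f$ on the span of the $U\psi_{B,k}$ with $|\xi_k|\le1/2$. This span contains $\chi_B$. Hence the component of $f-f_1$ in $\Hs_B$ does not change if we subtract from $f$ its mean $f_B$ on the concentric cube $2B$. Integration by parts and Poincar\'e's inequality give, for every $q$,
\[
|\langle f-f_B,\psi_{B,k}\rangle|\le C_q(1+|k|)^{-q}R\,\|\nabla f_0\|_{L^2(4B)} .
\]
If $|\xi_k|>1/2$, then $|k|\ge cR$. Together with the estimate on $U-1$, this gives $\|f-f_1\|_{H^1}=O(R^{-\infty})\|\nabla f_0\|$. We conclude since $\|\nabla f\|\le\|\nabla f_0\|$ and $\|f-f_0\|\le R\|\nabla f_0\|$.
\end{proof}

\end{document}
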